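# Tight Guarantees for Non-Convex Frank-Wolfe and DR-Submodular Maximization over Unknown Conic Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

For DR-submodular maximization over a down-closed convex set, the local-global relation gives the classical non-convex Frank-Wolfe algorithm a ratio of $1/2$ on monotone objectives. For non-monotone objectives it gives $1/4$, using two runs. We determine how far these guarantees can be improved.

When started at the origin with short steps, a single run of the unmodified algorithm approaches $1-1/e$ in the monotone case and $1-\ln 2\approx0.307$ in the non-monotone case. Both ratios are tight. The algorithm does not need to know the conic lattice on which the objective is DR-submodular, and we prove that it is optimal among algorithms without this knowledge. Beating $1-\ln2$ takes exponentially many queries if the linear maximization oracle has a small additive error, and linearly many if it is exact. For the Two-Phase algorithm we raise the guarantee from $1/4$ to $(1-1/e)/2\approx0.316$. This is tight for an arbitrary first phase, and it cannot exceed $0.323$ when both phases start at the origin.

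## 1 Introduction

> *The beginning is the most important part of the work.* – Plato

### 1.1 What Does Non-Convex Frank-Wolfe Guarantee?

Bian (2019) studies two families of algorithms for DR-submodular maximization under a down-closed convex constraint. The first runs a general-purpose solver, Non-convex FW, to an approximately stationary point. This gives $1/2$ for monotone objectives, and the Two-Phase algorithm, which calls the solver twice, gives $1/4$ for non-monotone ones. The second family changes the Frank-Wolfe update and obtains $1-1/e$ and $1/e$.

The first family often wins in experiments, and Section 11.1 of that thesis asks for properties of the objective that would support tighter guarantees. We show that tighter guarantees hold with no further assumption on the objective. They come from the starting point and the step size.

### 1.2 Why Consider an Unknown Lattice?

Section 11.2 of the thesis proposes studying submodularity over arbitrary conic lattices. By Yudin's theorem (see Aliprantis and Tourky, 2007), a proper cone induces a lattice order on $\mathbb R^n$ exactly when it equals $T\mathbb R^n_+$ for an invertible matrix $T$. If $T$ is known, a change of variables recovers the standard problem.

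If $T$ is unknown, coordinate-wise operations such as the shrunken constraint $v\le \mathbf 1-x$ are unavailable. Non-convex FW is unaffected, because it commutes with invertible linear maps. The unknown-lattice problem is therefore a natural one in which to ask whether any algorithm can beat it.

### 1.3 Contributions and Structure

1. We prove that $1-\ln2$ is the optimal ratio for non-monotone DR-submodular maximization over an unknown conic lattice, in the oracle model of Section 3.
2. We show that Non-convex FW attains this ratio, and also attains $1-1/e$ for monotone objectives.
3. We prove a stronger local-global relation for Two-Phase and construct examples that limit any further improvement.

The table lists worst-case ratios. Its last column refers to the limit of short steps and vanishing stopping tolerance.

| Algorithm | Bian (2019) | Arbitrary start, line search, or step $2/(k+2)$ | Start at the origin, short steps |
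|---|---|---|---|
| Non-convex FW, monotone | $\ge1/2$ | exactly $1/2$ | exactly $1-1/e$ |
| Non-convex FW, non-monotone | none | $0$ | exactly $1-\ln2$ |
| Two-Phase | $\ge1/4$ | exactly $1/4$ | in $[0.316,\,0.323]$ |

Section 2 gives the background. Section 3 treats unknown lattices and Non-convex FW, Section 4 treats Two-Phase, and Section 5 lists what remains open.

## 2 Background

### 2.1 Notation and Problem Statement

Vector inequalities, $\vee$, $\wedge$ and $x^+=x\vee0$ are coordinate-wise. A $C^1$ function $f:[0,1]^n\to\mathbb R_+$ is *DR-submodular* if $x\le y$ implies $\nabla f(x)\ge\nabla f(y)$. For a Lipschitz gradient, this means that all Hessian entries are non-positive almost everywhere. Such a function is concave along non-negative directions, and

$$f(y)-f(x)\le\langle\nabla f(x),y-x\rangle\quad\text{if }x\le y\text{ or }y\le x,\tag{1}$$

$$f(x+v)-f(x)\ge f(y+v)-f(y)\quad\text{if }x\le y,\ v\ge0.\tag{2}$$

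We maximize $f$ over a compact, convex, down-closed set $P\subseteq[0,1]^n$. Let $x^*$ be a maximizer and $\mathrm{OPT}=f(x^*)$. The non-stationarity of $x$ is $g_P(x)=\max_{v\in P}\langle\nabla f(x),v-x\rangle$.

The curvature $C_f$, assumed finite, is the least non-negative constant such that

$$f(x+\gamma(v-x))\ge f(x)+\gamma\langle\nabla f(x),v-x\rangle-\gamma^2C_f/2$$

for all $x,v\in P$ and $\gamma\in[0,1]$. If $\nabla f$ is $L$-Lipschitz and $P$ has diameter $D$, then $C_f\le LD^2$.

### 2.2 The Non-Convex FW and Two-Phase Algorithms

Non-convex FW (Lacoste-Julien, 2016; Bian, 2019, Section 5.2) repeats three steps:

1. Obtain $v^k\in P$ maximizing $\langle\nabla f(x^k),\cdot\rangle$ from the linear maximization oracle (LMO).
2. Set $g_k=\langle\nabla f(x^k),v^k-x^k\rangle^+$ and choose $\gamma_k\in[0,1]$.
3. Set $x^{k+1}=x^k+\gamma_k(v^k-x^k)$.

The LMO is exact unless stated otherwise, so that $g_k=g_P(x^k)$.

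By *short steps* we mean Option II of the thesis: $\gamma_k=\min\{g_k/C,1\}$ for a positive constant $C\ge C_f$. Put

$$\eta=1-\frac{C_f}{2C}\in[1/2,1].$$

Since $\gamma_k\le g_k/C$, the definition of curvature gives

$$f(x^{k+1})\ge f(x^k)+\eta\gamma_kg_k.\tag{3}$$

Two-Phase first computes an approximately stationary point $x$ in $P$. It then computes one, $z$, in $Q=P\cap\{y:y\le\mathbf 1-x\}$ and returns the better of the two.

### 2.3 Related Work

**Stationary points.** Hassani et al. (2017) proved the tight ratio $1/2$ for stationary points of monotone objectives. Zhang et al. (2022) reach $1-1/e$ by changing the objective. Chen et al. (2023) showed that stationary points can be arbitrarily bad without monotonicity. Two-Phase and its ratio $1/4$ come from Chekuri et al. (2014), Gillenwater et al. (2012) and Bian et al. (2017).

**Frank-Wolfe from the origin.** For non-monotone objectives, Dürr et al. (2019), Du et al. (2022) and Mualem and Feldman (2023) analyze the classical update on general convex sets containing the origin. Their best ratio is $1/4$, which is optimal in that setting. We know of no earlier analysis of this update that exceeds $1/4$ on down-closed sets, or $1/2$ on monotone objectives, without further assumptions.

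Our analysis leads to the differential inequality of continuous greedy (Calinescu et al., 2011; Feldman et al., 2011). Stopping continuous greedy at time $\ln2$ would also give $1-\ln2$. The new points are that the classical update obeys this inequality and that the ratio is optimal.

**Known lattices.** With the coordinates available, Aggarwal and Du (2026) obtain $2\sqrt3-3\approx0.464$, and Chen et al. (2026) characterize the optimal threshold. Our lower bound shows that such ratios require knowledge of the lattice. Its proof uses the idea of making an objective agree with a reference function on all typical queries (Feige et al., 2011; Vondrák, 2013). Hard objectives in product form also appear in Li et al. (2020).

## 3 Maximizing DR-Submodular Functions over an Unknown Conic Lattice

An *unknown-lattice instance* is a pair $(f,P)$ such that $(f\circ T,\,T^{-1}P)$ satisfies the assumptions of Section 2.1 for some invertible $T$. The algorithm is not given $T$. It may query values and gradients of $f$, also at infeasible points, and it may call an LMO for $P$ in any direction.

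An LMO is *$\varepsilon$-accurate* if on input $c$ it returns $v\in P$ with $\langle c,v\rangle\ge\max_{v'\in P}\langle c,v'\rangle-\varepsilon\|c\|$. A projection oracle is *$\varepsilon$-accurate* if it returns a point of $P$ whose distance to the input is within $\varepsilon$ of the minimum.

### 3.1 Hardness and Inapproximability Results

**Theorem 3.1.** *Let $0<\varepsilon\le1/10$ and $n=m+1$. Consider a randomized algorithm that makes at most $N$ oracle calls and returns a feasible point. Suppose that one of the following holds.*

*(a) It has an $\varepsilon$-accurate LMO and projection oracle, and $N+1\le\varepsilon\exp\!\big(\tfrac\varepsilon6\lfloor\varepsilon^2m/2\rfloor\big)$.*

*(b) It has an exact LMO, and $N+1\le\varepsilon^3m$.*

*Then on some unknown-lattice instance its expected value is at most $(1-\ln2+7\varepsilon)\,\mathrm{OPT}$. The instance has $\|T\|,\|T^{-1}\|\le2$ and $C_f=O(1)$. In case (a), also $\|\nabla f\|=O(1)$ on $P$.*

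For fixed $\varepsilon$, part (a) is a bound of $e^{\Omega(n)}$ queries. For $\varepsilon=n^{-1/4}$ it is still $e^{\Omega(n^{1/4})}$.

### 3.2 Non-Convex FW: An Optimal Approximation

Function values, the gaps $g_k$ and the curvature are unchanged by a linear change of variables. It therefore suffices to analyze the case $T=I$.

**Theorem 3.2.** *Run Non-convex FW from $x^0=0$ with short steps. For every $k\ge1$,*

$$f(x^k)\ge\Big(1-\frac{\ln(1+\eta)}{\eta}\Big)\mathrm{OPT}-\min\{g_k,\,C/k\}.\tag{4}$$

*If $f$ is monotone, then*

$$f(x^k)\ge(1-e^{-\eta})\,\mathrm{OPT}-\min\{g_k,\,C/k\}.\tag{5}$$

*If each LMO call has additive error at most $\xi$, then (4) holds with a further loss of $3\xi$.*

As $C/C_f\to\infty$, the ratios tend to $1-\ln2$ and $1-1/e$. With $C=LD^2\sqrt K$, the $K$-th iterate attains them up to an additive $(\mathrm{OPT}/2+LD^2)/\sqrt K$. The ratio in (5) already exceeds $1/2$ at $C=1.63\,C_f$.

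The usual analysis bounds $\langle\nabla f(x),x\rangle$ through $f(x)$, which costs a factor of two. We instead use the fact that the iterates lie in a scaled copy of $P$. Define

$$r_0=0,\qquad r_{k+1}=r_k+\gamma_k(1-r_k).$$

**Lemma 3.3.** *If $x^0=0$, then $x^k\in r_kP$. With LMO error at most $\xi$, every $o\in P$ satisfies*

$$g_k\ge(1-r_k)\,[f(x^k\vee o)-f(x^k)]-\xi.$$

The factor $1-r_k$ also appears in the increment of $r_k$. When progress is measured against $r_k$, this factor cancels, which gives the next lemma.

**Lemma 3.4.** *Let $A,B\ge0$ and $R\in(0,1]$, and put*

$$h(r)=(A+B/\eta)(1-e^{-\eta r})-Br.$$

*Suppose that short steps are used and that $g_k\ge(1-r_k)[A-Br_k-f(x^k)]$ whenever $r_k<R$. Then $f(x^k)\ge h(R)-\min\{g_k,C/k\}$ for all $k\ge1$.*

The last ingredient controls the loss from non-monotonicity. Its case $x=0$ is known (Chekuri et al., 2015; Bian, 2019, Section 7.2).

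**Lemma 3.5.** *Let $x\in[0,1]^n$, $r\in[0,1]$, $0\le o\le\mathbf 1-x$ and $0\le z\le r(\mathbf 1-x)$. Then $f(z\vee o)\ge f(o)-r\,f(x+o)$.*

### 3.3 Tight Examples

The following examples show that the limiting ratios are exact, and that conditions on the start and on the step size are needed.

**Proposition 3.6.** *For every $\varepsilon\in(0,1/2)$, each of the following holds on some instance over a simplex of dimension at most three, however the LMO breaks ties.*

*(a) From the origin and with any step sizes, Non-convex FW obtains at most $(1-1/e+\varepsilon)\mathrm{OPT}$ on a monotone objective. It obtains at most $(1-\ln2+\varepsilon)\mathrm{OPT}$ on a non-monotone one.*

*(b) From the origin, with exact line search or with $\gamma_k=2/(k+2)$, it obtains at most $(1/2+\varepsilon)\mathrm{OPT}$ on a monotone objective and at most $2\varepsilon\,\mathrm{OPT}$ on a non-monotone one. Two-Phase obtains at most $(1/4+\varepsilon)\mathrm{OPT}$. The same bounds hold for every step size rule if the starting points are adversarial.*

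### 3.4 Additional Proofs

#### Proof of Theorem 3.1

**The instances.** Let $d=\lfloor\varepsilon^2m/2\rfloor$ in case (a), where the hypothesis forces $d\ge1$. Let $d=1$ in case (b). Write points as $(t,p)\in[0,2]\times[0,1]^m$. For $S\subseteq[m]$ with $|S|=d$, define

$$z=z_S(p)=\frac1d\sum_{j\in S}p_j,\qquad \omega=\omega(p)=\frac1d\sum_{j=1}^mp_j,\qquad \Delta=\{p\in[0,1]^m:\omega\le1\}.$$

Let $\psi(\omega)=((1-\varepsilon\omega)^+)^2$ and

$$E(z)=\begin{cases}e^{-z},&z\le\varepsilon,\\ e^{-\varepsilon}(1+\varepsilon-z),&\varepsilon<z\le1.\end{cases}$$

The instance is

$$f_S(t,p)=2+\varepsilon-t-2e^{-(t-z)}E(z)\psi(\omega),\qquad P_S=\{(t,p):p\in\Delta,\ z\le t\le1\}.$$

**Validity.** Take $T(y,p)=(y+z_S(p),p)$. Both $T$ and $T^{-1}$ differ from the identity by a matrix of norm $d^{-1/2}\le1$. The set

$$T^{-1}P_S=\{(y,p):y\ge0,\ p\in\Delta,\ y+z\le1\}$$

is down-closed, and

$$(f_S\circ T)(y,p)=2+\varepsilon-y-z-2e^{-y}E(z)\psi(\omega).$$

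The three factors $e^{-y}$, $E(z)$ and $\psi(\omega)$ are non-negative, non-increasing, convex $C^1$ functions of non-negative linear forms. Each partial derivative of their product is therefore non-decreasing, so $f_S\circ T$ is DR-submodular.

Since $\psi\le1$, the function is at least $F(y,z)=2+\varepsilon-y-z-2e^{-y}E(z)$. This is concave in each variable on $[0,1]^2$, with corner values

$$\varepsilon,\qquad 1+\varepsilon-2/e,\qquad 1+\varepsilon-2\varepsilon e^{-\varepsilon},\qquad \varepsilon-2\varepsilon e^{-1-\varepsilon}.$$

All four are positive, so $f_S\circ T\ge0$. The feasible point $(1,\mathbf 1_S)$ gives $\mathrm{OPT}\ge F(0,1)\ge1-\varepsilon$.

On $P_S$, the objective is a function of $(t,z,\omega)\in[0,1]^3$ with uniformly bounded and uniformly Lipschitz gradient. Hence $C_f=O(1)$. The variables $t$ and $z$ contribute $O(1)$ to $\|\nabla f_S\|$. The variable $\omega$ contributes at most $4\varepsilon\sqrt m/d$, which is $O(1)$ in case (a) because $d\ge\varepsilon^2m/4$ and $\varepsilon^2m\ge2$.

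**Typical points reveal nothing.** Call $(t,p)$ *revealing* if $z_S(p)>\varepsilon$ and $\omega(p)<1/\varepsilon$. At every other point, $f_S$ has the same value and gradient as

$$f_0(t,p)=2+\varepsilon-t-2e^{-t}\psi(\omega),$$

which does not depend on $S$. Feasible points have $\psi\ge1-2\varepsilon$. A feasible point that is not revealing therefore has value at most

$$\max_{t}\,(2-t-2e^{-t})+5\varepsilon=1-\ln2+5\varepsilon.\tag{6}$$

Choose $S$ uniformly at random, and fix $p$ with $\omega(p)<1/\varepsilon$.

- In case (a), $\sum_{j\in S}p_j$ has mean $d^2\omega/m\le\varepsilon d/2$. A sum of $[0,1]$-valued samples with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$. This Chernoff bound also holds without replacement (Hoeffding, 1963). So the point is revealing with probability at most $e^{-\varepsilon d/6}$.
- In case (b), fewer than $\varepsilon^{-2}$ entries of $p$ exceed $\varepsilon$. So the probability is at most $1/(\varepsilon^2m)$.

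**The constraint oracles.** In case (a), define the *reference answer* to a call by solving it over $[\varepsilon,1]\times\Delta$, with fixed tie-breaking. If this answer is not revealing, it lies in $P_S$. It is then $\varepsilon$-accurate, because every point of $P_S$ is within distance $\varepsilon$ of $[\varepsilon,1]\times\Delta$.

In case (b), the reference answer is a maximizing vertex of $[0,1]\times\Delta\supseteq P_S$. If this vertex is not revealing, then $z_S=0$. It thus lies in $P_S$ and is an exact answer.

In both cases, the oracle for $P_S$ returns the reference answer unless that answer is revealing. In that event it returns an exact answer.

**Conclusion.** Fix the algorithm's random bits and run it for at most $N$ calls with $f_0$ and the reference answers. Its objective queries, its constraint answers and its output form at most $N+1$ points, all independent of $S$. By the union bound, with probability at least $1-\varepsilon$ none of them is revealing. On this event the run on $(f_S,P_S)$ is identical, and (6) applies to its output.

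Averaging over $S$ and the random bits, the expected ratio is at most

$$\frac{1-\ln2+5\varepsilon}{1-\varepsilon}+\varepsilon\le1-\ln2+7\varepsilon.$$

The same bound therefore holds for some fixed $S$. ∎

#### Proof of Lemma 3.3

By convexity and induction,

$$x^{k+1}\in(1-\gamma_k)r_kP+\gamma_kP=r_{k+1}P.$$

Let $M=\max_{v\in P}\langle\nabla f(x^k),v\rangle$. Then $\langle\nabla f(x^k),x^k\rangle\le r_kM$, so $g_k\ge(1-r_k)M-\xi$. By down-closedness, $(o-x^k)^+\in P$. Inequality (1) now gives $M\ge f(x^k\vee o)-f(x^k)$. ∎

#### Proof of Lemma 3.4

Write $f_k=f(x^k)$. The function $h$ is concave, with $h(0)=0$ and $h'(r)=\eta(A-Br-h(r))$.

We show by induction that $f_k\ge h(\min\{r_k,R\})$. This holds for $k=0$, and by (3) it persists once $r_k\ge R$. If $r_k<R$, then for every $s\in[r_k,R]$,

$$\begin{aligned}h(s)&\le h(r_k)+\eta(s-r_k)[A-Br_k-h(r_k)]\\&\le f_k+\eta(s-r_k)[A-Br_k-f_k]\\&\le f_k+\eta\,\frac{s-r_k}{1-r_k}\,g_k.\end{aligned}\tag{7}$$

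The second line uses the induction hypothesis and $\eta(s-r_k)\le1$. For $s=\min\{r_{k+1},R\}$ the fraction is at most $\gamma_k$, so (3) completes the induction.

Put $e_k=h(R)-f_k$, which is non-increasing. If $r_k\ge R$, then $e_k\le0$. Otherwise (7) with $s=R$ gives $e_k\le\eta g_k$. This proves the bound in terms of $g_k$.

Now suppose $e_K>0$. Then $r_K<1$, so $\gamma_k=g_k/C$ for all $k<K$. By (3),

$$e_{k+1}\le e_k-\eta g_k^2/C\le e_k-e_k^2/C.$$

Hence $1/e_{k+1}\ge1/e_k+1/C$, and $e_K\le C/K$. ∎

#### Proof of Lemma 3.5

The case $r=0$ is immediate. Otherwise let $y=o+(z-o)^+/r$. Then $o\le y\le o\vee(z/r)\le\mathbf 1-x$ and $z\vee o=(1-r)o+ry$. Concavity along $y-o$, inequality (2) and non-negativity give

$$f(z\vee o)-f(o)\ge r[f(y)-f(o)]\ge r[f(x+y)-f(x+o)]\ge-rf(x+o).\qquad∎$$

#### Proof of Theorem 3.2

Use Lemma 3.3 with $o=x^*$. For monotone $f$ we have $f(x^k\vee x^*)\ge\mathrm{OPT}$. Lemma 3.4 with $A=\mathrm{OPT}$, $B=0$ and $R=1$ then gives (5).

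In general, Lemma 3.5 with $x=0$ gives $f(x^k\vee x^*)\ge(1-r_k)\mathrm{OPT}$. Take

$$R=\frac{\ln(1+\eta)}\eta\le0.82,\qquad A=\mathrm{OPT}-\frac{\xi}{1-R},\qquad B=\mathrm{OPT}.$$

If $A<0$, the claimed lower bound is negative and there is nothing to prove. Otherwise Lemma 3.4 applies, and

$$h(R)=(1-R)\,\mathrm{OPT}-\frac{\eta\,\xi}{(1+\eta)(1-R)}\ge(1-R)\,\mathrm{OPT}-3\xi.\qquad∎$$

#### Proof of Proposition 3.6

(a) Let $P=\{(y,w)\ge0:y+w\le1\}$. For $B\in\{0,1\}$, put

$$f(y,w)=(1+B)\big(1-e^{-y}(1-w)\big)-B(y+w)+\varepsilon y.$$

All Hessian entries are non-positive. The function is affine in $w$ and non-negative for $w\in\{0,1\}$, and it is monotone if $B=0$. Also $\mathrm{OPT}\ge f(0,1)=1$.

On the line $w=0$ we have $\partial_yf=\partial_wf+\varepsilon$. Hence every LMO answer, and so every iterate, has $w=0$. On this line $f$ is at most $1-1/e+\varepsilon$ for $B=0$, and at most $1-\ln2+\varepsilon$ for $B=1$.

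(b) Let $t=y_1+\dots+y_j$ and $P=\{(y,w)\ge0:t+w\le1\}$. Put

$$f(y,w)=\lambda t+\varepsilon(1-e^{-t/\varepsilon})+w\,(1-(1-\lambda)t).$$

For the three claims, take $(j,\lambda)=(1,\tfrac12)$, $(1,\varepsilon)$ and $(2,\tfrac14)$. Each function is DR-submodular, and the first is monotone. Each is non-negative on the cube, because it is affine in $w$, non-negative at $w=0$, and at least $1-(1-2\lambda)t\ge0$ at $w=1$. Also $\mathrm{OPT}\ge f(0,1)=1$.

At the origin, $\partial_{y_i}f=1+\lambda>\partial_wf$. So the LMO answer has $t=1$ and $w=0$, and both step size rules move all the way to it. There $\partial_{y_i}f>\lambda=\partial_wf$, so the point is stationary. Its value is at most $\lambda+\varepsilon$.

For $j=2$, the set $Q$ contains $(1-y_1,1-y_2,0)$, which again has $t=1$. The second phase therefore behaves in the same way. Starting at these stationary points proves the last assertion. ∎

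## 4 The Two-Phase Algorithm

### 4.1 An Improved Local-Global Relation

The next result makes no assumption on how the first point is obtained.

**Theorem 4.1.** *Let $x\in P$ and $Q=P\cap\{y:y\le\mathbf 1-x\}$. Let $z^k$ be the iterates of Non-convex FW on $Q$, from the origin with short steps. For every $k\ge1$,*

$$\max\{f(x),f(z^k)\}\ge\frac12\Big[(1-e^{-\eta})\,\mathrm{OPT}-g_P(x)-\min\{g_Q(z^k),\,C/k\}\Big].$$

### 4.2 Limits of the Improvement

**Theorem 4.2.** *For every $\varepsilon>0$, each of the following holds on some five-dimensional instance with Lipschitz gradient, however the LMO breaks ties.*

*(a) If the first phase returns a certain stationary point and the second starts at the origin with any step sizes, Two-Phase obtains at most $\big(\tfrac12(1-1/e)+\varepsilon\big)\mathrm{OPT}$.*

*(b) Suppose that both phases start at the origin with short steps, and that the first stops at non-stationarity at most $\tau$. For all sufficiently large $C$ and sufficiently small $\tau$, Two-Phase obtains at most $(0.323+\varepsilon)\mathrm{OPT}$.*

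In particular, the worst-case ratio of Two-Phase stays below the $1/e$ of Shrunken FW.

**Proof sketch of Theorem 4.2.** The optimum uses two coordinates, $u$ and $w$. The first phase ends with $u=1$, which removes $u$ from $Q$, and with $a=1$, which makes $w$ useless. The second phase follows a pair $(b,y)$ whose gradient always stays just ahead of that of $w$. For part (b), the first phase is made to pick up $b$ early and discard it later.

### 4.3 Additional Proofs

#### Proof of Theorem 4.1

We use the comparison point $o=(x^*-x)^+\in Q$ of Bian (2019, Section 3.3). Put $p=f(x\wedge x^*)$ and $q=f(x\vee x^*)=f(x+o)$. By (2), $f(o)\ge\mathrm{OPT}-p$. By (1), together with $x\wedge x^*\in P$ and $x\vee x^*+x\wedge x^*=x+x^*$,

$$p\le f(x)+g_P(x),\qquad p+q\le2f(x)+g_P(x).\tag{8}$$

The curvature on $Q$ is at most $C_f$. Lemmas 3.3 and 3.5 show that Lemma 3.4 applies on $Q$ with $A=f(o)$, $B=q$ and $R=1$.

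Set $c=1-e^{-\eta}$ and $c'=1-c/\eta$. From $\eta-\eta^2/2\le c\le\eta\le1$ we get $0\le c'\le\eta/2\le c$ and $c+c'\le1$. Using (8),

$$\begin{aligned}h(1)=c\,f(o)-c'q&\ge c\,\mathrm{OPT}-(c-c')p-c'(p+q)\\&\ge c\,\mathrm{OPT}-f(x)-g_P(x).\end{aligned}$$

By Lemma 3.4, $f(x)+f(z^k)$ is therefore at least the bracket in the statement. ∎

#### Proof of Theorem 4.2

**Step 1: the instance.** Let $\alpha=(1-1/e)/2$ for part (a) and $\alpha=0.323$ for part (b). Put $\rho=1-\alpha$, $\beta=\alpha/\rho$ and $\delta=\varepsilon/5$.

The coordinates are $(a,b,u,y,w)$. Let $P$ be the convex hull of the $0/1$ vectors supported in one of the sets

$$\{a,b,u\},\qquad\{u,w\},\qquad\{b,y\}.$$

This set is down-closed. Define

$$H(y)=1-e^{-y}-\alpha y,\qquad \kappa(a,b)=1-\frac a{1-\beta b},\qquad J(b,y)=\rho-\alpha b-H(y).$$

On $[0,1]$, the function $H$ is concave and increasing, with $0\le H\le\alpha$. Hence $0\le J\le1$. We will use the identities

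$$H'(s)=J(s,s),\qquad \kappa\,(\rho-\alpha b)=\rho(1-a)-\alpha b.\tag{9}$$

Let $\sigma(\kappa)$ equal $0$ for $\kappa\le-3\delta/2$, equal $\kappa+\delta$ for $\kappa\ge-\delta/2$, and equal $(\kappa+3\delta/2)^2/(2\delta)$ in between. It is convex, non-decreasing and at most $\kappa^++\delta$.

Let $\varphi$ be convex and non-increasing with Lipschitz derivative, with $\varphi(0)=\alpha$ and $\varphi=0$ on $[\rho,1]$. It is specified below. The objective is

$$\begin{aligned}f={}&\alpha-(1-u)\varphi(a)+\rho(1-a)-\alpha b-(1-w)\,\sigma(\kappa)J\\&+\delta\,[1+3a+u+b(\rho-\alpha-a)].\end{aligned}$$

Where $\kappa\ge-\delta/2$, identity (9) turns this into

$$f=\alpha-(1-u)\varphi(a)+(\kappa+\delta)(H+wJ)+\delta\,[\alpha+3a+u+b(\rho-a)].\tag{10}$$

Thus $\mathrm{OPT}\ge f(e_u+e_w)\ge1$, whereas $f\le\alpha+5\delta$ at the points of this region with $y=w=0$.

**Step 2: validity.** The first and second partial derivatives of $\kappa$ are non-positive. So $G=\sigma(\kappa)J$ is non-increasing in each variable. By (9), $\kappa J+\kappa H$ is affine. For $i,j\in\{a,b\}$, we therefore have almost everywhere

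$$G_{ij}=\sigma''\kappa_i\kappa_jJ-\sigma'H\kappa_{ij}\ge0,\qquad G_{iy}=-\sigma'\kappa_iH'\ge0,\qquad G_{yy}=-\sigma H''\ge0.$$

Hence $-(1-w)G$ is DR-submodular. So are $-(1-u)\varphi(a)$ and $-\delta ab$, and the remaining terms are affine.

For non-negativity, $G\le\kappa^+J+\delta$ gives

$$f\ge\alpha-\varphi(a)+\rho(1-a)-\alpha b-\kappa^+J.$$

If $\kappa\ge0$, the right side equals $\alpha-\varphi(a)+\kappa H\ge0$. If $\kappa<0$, convexity gives $\varphi(a)\le\alpha(1-a)$, so the right side is at least $(\rho-\alpha)(1-a)\ge0$.

**Step 3: the LMO in the first phase.** At a point with $y=w=0$ and $\kappa\ge-\delta/2$, formula (10) gives

$$\partial_af=-(1-u)\varphi'+\delta(3-b),\qquad\partial_uf=\varphi+\delta,\qquad\partial_bf=\delta(\rho-a),$$

$$\partial_yf=(\kappa+\delta)\rho,\qquad\partial_wf=(\kappa+\delta)(\rho-\alpha b).$$

Suppose also that

$$-(1-u)\varphi'\ge\kappa(\rho-\alpha b),\qquad\varphi-(1-u)\varphi'\ge\kappa\rho.\tag{11}$$

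These conditions are automatic when $\kappa\le0$. They imply $\partial_af>(\partial_wf)^+$ and $\partial_af+\partial_uf>(\partial_yf)^+$. Since also $\partial_uf>0$, every LMO answer has the form

$$e_a+e_u+\theta e_b,\qquad\text{with }\theta=1\text{ if }a<\rho\text{ and }\theta=0\text{ if }a>\rho.\tag{12}$$

In particular, $\bar x=e_a+e_u$ is stationary.

**Step 4: the second phase, and part (a).** The constraint generated by $\bar x$ is

$$\bar Q=\operatorname{conv}\{0,e_w,e_y,e_b,V\},\qquad V=e_b+e_y.$$

At $sV$ with $s\in[0,1]$, equations (9) and (10) give

$$\partial_yf=\partial_wf=(1+\delta)H'(s)>0,\qquad\partial_bf=\delta\rho>0,\qquad f\le\alpha+2\delta.$$

So $V$ is the unique LMO answer over $\bar Q$, and the iterates never leave the segment $[0,V]$. Taking $\varphi(a)=\alpha((1-a/\rho)^+)^2$ proves part (a).

**Step 5: the choice of $\varphi$ for part (b).** We need (11) on the segment $a=b=u=r\in[0,\rho]$. Put $t=\rho-r$. On this segment,

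$$1-u=\alpha+t,\qquad\kappa(\rho-\alpha b)=t,\qquad\kappa\rho=\frac t{\rho+\beta t}.$$

Define

$$\nu(s)=\min\{\alpha+s,\ (\alpha+\tfrac32s)(\rho+\beta s)\},\qquad\Phi(t)=\int_0^t\frac{s\,ds}{\nu(s)}.$$

Since $\nu$ is increasing, $\Phi(t)\ge t\Phi'(t)/2$. Consequently,

$$(\alpha+t)\Phi'\ge t,\qquad\Phi+(\alpha+t)\Phi'\ge(\alpha+\tfrac32t)\Phi'\ge\frac t{\rho+\beta t}.\tag{13}$$

The second term in $\nu$ is the smaller one up to the positive root $s_0=0.28128\ldots$ of

$$\tfrac32\beta s^2+(\tfrac32\rho+\alpha\beta-1)s-\alpha^2=0,$$

and the first is smaller afterwards. The derivative $\Phi'$ increases on $[0,s_0]$ because $s_0^2<2\rho^2/3$. It also increases afterwards, where it equals $s/(\alpha+s)$. So $\Phi$ is convex. By partial fractions,

$$\Phi(\rho)=\frac{\frac\rho\beta\ln\big(1+\frac{\beta s_0}\rho\big)-\frac{2\alpha}3\ln\big(1+\frac{3s_0}{2\alpha}\big)}{\frac32\rho-\alpha\beta}+\big[\rho-s_0+\alpha\ln(\alpha+s_0)\big].$$

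The two terms are less than $0.0891$ and $0.2331$, so $\Phi(\rho)<\alpha$. Set

$$\varphi(a)=\frac{\alpha}{\Phi(\rho)}\,\Phi\big((\rho-a)^+\big).$$

This function meets the requirements of Step 1. Its prefactor exceeds one, so (13) gives (11) on the segment.

**Step 6: the first phase from the origin.** The gaps are bounded on $P$, so for large $C$ every step satisfies $\gamma_k\le\delta/6$. Put $\ell=\rho a+\alpha b$, so that $\kappa=(\rho-\ell)/(\rho-\alpha b)$. We claim that every iterate has $y=w=0$ and $u=a$, and satisfies one of

$$\text{(i) } b=a\le\rho,\qquad\qquad\text{(ii) } a>\rho\ \text{ and }\ \rho\le\ell\le\rho+\delta/6.$$

In state (i), condition (11) holds by Step 5. In state (ii), we have $-\delta/2\le\kappa\le0$ because $\rho-\alpha b\ge1/3$. So (12) applies in both states, and

$$g_P(x^k)\ge3\delta(1-a)+\delta(a-\rho)^+b.\tag{14}$$

There are three transitions to check.

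- If $a<\rho$, the step preserves $a=b=u=\ell$ and raises this value by at most $\delta/6$.
- If $a=\rho$, the step is positive by (14). The LMO answer has $\ell\in[\rho,1]$, so the next iterate is in state (ii).
- In state (ii), the LMO answer is $\bar x$, which has $a=1$ and $\ell=\rho$. So state (ii) persists.

This proves the claim. Hence the first phase has value at most $\alpha+5\delta$. By (14), its output $x$ tends to $\bar x$ as $\tau\to0$, uniformly in $C$.

**Step 7: stability of the second phase.** By Step 4 and continuity, the segment $[0,V]$ has a compact convex neighborhood $U$ in $P$ on which $f\le\alpha+3\delta$ and $V$ is the unique LMO answer over $\bar Q$.

We claim that for $x$ close enough to $\bar x$, every LMO answer over $Q$ at a point of $U$ lies in $U$. Otherwise, compactness gives $x_j\to\bar x$, points $z_j\to z$ in $U$, and corresponding answers $v_j\notin U$ with $v_j\to v$. Then $v\in\bar Q$ and $v\ne V$. The point $(1-\|x_j-\bar x\|_\infty)V$ is feasible for the $j$-th constraint. Passing to the limit gives $\langle\nabla f(z),v\rangle\ge\langle\nabla f(z),V\rangle$, which contradicts uniqueness.

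Since $U$ is convex and contains the origin, the second phase stays in $U$. Two-Phase therefore returns at most $\alpha+5\delta=0.323+\varepsilon$. ∎

## 5 Discussions and Future Work

Started at the origin with short steps, the classical Frank-Wolfe update needs no modification to reach $1-1/e$ on monotone objectives. On non-monotone objectives it reaches $1-\ln2$, and Theorem 3.1 shows that doing better with few queries requires information about the lattice. Three questions remain.

- **Two-Phase from the origin.** We locate its limiting ratio in $[0.316,0.323]$ but do not determine it.
- **Longer steps.** Theorem 3.2 is shown to be tight only as $C/C_f\to\infty$. By Proposition 3.6, the good experimental behavior of the rule $2/(k+2)$ has no worst-case explanation.
- **Exact linear maximization.** A full-dimensional $P$ determines the lattice cone as its tangent cone at the origin. We do not know the true query complexity of beating $1-\ln2$ with an exact LMO, beyond the linear lower bound.
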